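\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand\E{\mathbb E}
\newcommand\K{\mathbb K}
\newcommand\A{\mathcal A}
\newcommand\M{\mathcal M}
\newcommand\Mult{\mathrm{Mult}[[B]]}
\newcommand\Ginv{G_B^{\mathrm{inv}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coroll}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{Resolvents, normalised series \\ and the operator-valued S-transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We derive Dykema's twisted product formula for the operator-valued S-transform, for two free variables with invertible expectations, from the definition of freeness and a single resolvent identity.
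\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

Voiculescu's S-transform \cite{voiculescu} computes the distribution of a product of two free random variables. In operator-valued free probability, expectations lie in a unital algebra $B$, and the S-transform is a formal series of multilinear functions on $B$. Dykema \cite{dykema06,dykema07} found that the product rule then acquires a twist. If $a$ and $b$ are free and have invertible expectations, then
\begin{equation}
\label{eq:main}
	S_{ab} = S_b \cdot S_a\circ(S_b^{-1}\cdot I\cdot S_b),
\end{equation}
where $I$ is the identity series.

Several proofs of \eqref{eq:main} are known. Those of Dykema realise $a$ and $b$ on a Fock space. Later ones use free cumulants, organised by noncrossing partitions in Skoufranis \cite[Section~6]{skoufranis}, by operads in Ebrahimi-Fard and Gilliers \cite{EG}, and by planar binary trees and four boxed convolutions in Ebrahimi-Fard and Ringeard \cite{ER}. The shortest one known to us is due to Speicher \cite{speicher}. It starts from the theorem that mixed cumulants of free variables vanish, deduces a system of functional equations for three mixed moment series, and eliminates two of these series.

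The proof given here needs no model for $a$ and $b$, no vanishing of mixed cumulants and no system of functional equations. More precisely, call a series $c$ \emph{normalised} if
$$
	\E\big[(1-I(c-1))^{-1}\big]=1 .
$$
We make three observations.
\begin{enumerate}
	\item $S_a$ is the only $B$-valued series $s$ for which $sa$ is normalised.
	\item The product of two free normalised series is normalised.
	\item If $c$ is normalised and $s$ is $B$-valued and invertible, then $s\cdot c\circ(s^{-1}Is)\cdot s^{-1}$ is normalised.
\end{enumerate}
The first restates the definition of $S_a$, the third is a change of variable, and the second follows from a geometric series. Together they show that, for $s=S_b$, the series
$$
	\big(s\cdot S_a\circ(s^{-1}Is)\cdot a s^{-1}\big)\cdot(sb) = s\cdot S_a\circ(s^{-1}Is)\cdot ab
$$
is normalised, and this is \eqref{eq:main}.

The idea behind the second observation, expanding the resolvent of a product in alternating centred resolvents, is due to Haagerup \cite[Section~3]{haagerup} in the scalar case. Aagaard \cite[Theorem~4.5]{aagaard} extended it to \emph{commutative} Banach algebras $B$, and his argument is the closest to ours. The expression $1-I(S_aa-1)$ occurs, for Fock space operators, in the proof of \cite[Lemma~3.7]{dykema06}. Our contribution is to put Haagerup's computation in a form that neither commutes coefficients nor divides by the variable, and to combine it with the third observation, which accounts for the twist.

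\medskip

The paper is organised as follows. Section~\ref{sec:series} collects the definitions, and Section~\ref{sec:twisted} proves \eqref{eq:main}, as an identity of unsymmetrised multilinear function series over any unital algebra $B$. Appendix~\ref{app:boxed}, which is not needed for this proof, recovers two companion results of \cite{ER}: the formula for the S-transform of a boxed convolution, and the formula for the cumulants of a product of free variables.

\section{Multilinear function series and the S-transform}
\label{sec:series}

\subsection{Operator-valued probability spaces}

Algebras are unital and defined over an arbitrary field $\K$.

\begin{defn}
A \emph{$B$-valued probability space} consists of an algebra $\A$, a subalgebra $B$ with the same unit, and a linear map $\E:\A\to B$ with $\E(1)=1$ and $\E(xay)=x\E(a)y$ for $x,y\in B$, $a\in\A$. Elements of $\ker\E$ are called \emph{centred}. Let $\A_a$ be the subalgebra generated by $B$ and $a$. Two elements $a,b\in\A$ are \emph{free} if every nonempty product of centred elements, taken alternately from $\A_a$ and $\A_b$, is centred.
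\end{defn}

\begin{rmk}
In \cite{ER}, $\A$ is only required to be a unital $B$-algebra. This is the same setting, because the algebra morphism $x\mapsto x\cdot1$ from $B$ to $\A$ has the left inverse $\E$ and is therefore injective.
\end{rmk}

\subsection{Series of multilinear functions}

We use Dykema's series \cite{dykema07}, allowing their values to lie in $\A$.

\begin{defn}
Let $\M$ be the space of sequences $f=(f_n)_{n\ge0}$ of $\K$-multilinear maps $f_n:B^n\to\A$, with $f_0\in\A$. The series with values in $B$ form the subspace $\Mult$, and those with values in $\A_a$ form the subspace $\M_a$. For $f,h\in\M$, and $g\in\Mult$ with $g_0=0$, put
\begin{align*}
	(f\cdot h)_n(x_1,\dots,x_n) &= \sum_{j=0}^n f_j(x_1,\dots,x_j)\,h_{n-j}(x_{j+1},\dots,x_n),\\
	(f\circ g)_n(x_1,\dots,x_n) &= \sum_{\substack{n_1+\dots+n_l=n\\ n_i\ge1}} f_l\big(g_{n_1}(x_1,\dots,x_{n_1}),\dots,g_{n_l}(x_{n-n_l+1},\dots,x_n)\big),
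\end{align*}
with $(f\circ g)_0=f_0$. Composition binds more tightly than multiplication. Elements of $\A$ are regarded as constant series, $I$ is the series whose only nonzero term is $I_1(x)=x$, and $\E$ acts on a series through its values.
\end{defn}

Thus $\M$ is an associative algebra with subalgebras $\Mult\subseteq\M_a$. If $f_0=0$, then $1-f$ has the inverse $\sum_{n\ge0}f^n$, a finite sum in each degree. We use four rules.
\begin{enumerate}
	\item[(R1)] $\E(gfh)=g\,\E(f)\,h$ for $f\in\M$ and $g,h\in\Mult$.
	\item[(R2)] For $g\in\Mult$ with $g_0=0$, the map $f\mapsto f\circ g$ is an algebra endomorphism of $\M$. It fixes constants, sends $I$ to $g$, and commutes with $\E$.
	\item[(R3)] If $If=0$, then $f=0$.
	\item[(R4)] If $a$ and $b$ are free, every nonempty product of centred series, taken alternately from $\M_a$ and $\M_b$, is centred.
\end{enumerate}
The first two are read off from the definition. For (R3), note that $(If)_{n+1}(1,x_1,\dots,x_n)=f_n(x_1,\dots,x_n)$. For (R4), each value of such a product is a finite sum of alternating products of centred elements of $\A_a$ and $\A_b$.

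We also recall some elementary facts about $\Mult$ \cite[Proposition~2.3]{dykema07}. The series whose constant term is invertible in $B$ form a group $\Ginv$ under multiplication. Composition is associative with unit $I$, and a series $f$ with $f_0=0$ and $f_1$ bijective has a compositional inverse $f^{\circ-1}$. This applies to $f=IF$ with $F\in\Ginv$. In that case $I=f\circ f^{\circ-1}=f^{\circ-1}\cdot F\circ f^{\circ-1}$, so that
\begin{equation}
\label{eq:Sf}
	f^{\circ-1}=IS_f, \qquad\text{where } S_f:=(F\circ f^{\circ-1})^{-1}\in\Ginv .
\end{equation}

\subsection{The S-transform of a random variable}

For $a\in\A$, let
$$
	m^a:=\E\big[(1-Ia)^{-1}\big]-1, \qquad\text{so that}\quad m^a_n(x_1,\dots,x_n)=\E(x_1a\cdots x_na) \quad (n\ge1).
$$
If $\E(a)$ is invertible, then $m^a\in I\cdot\Ginv$. By \eqref{eq:Sf} and (R3), the following definition makes sense.

\begin{defn}
Let $\E(a)$ be invertible in $B$. The \emph{S-transform} of $a$ is the unique series $S_a\in\Ginv$ such that
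\begin{equation}
\label{eq:defS}
	IS_a=(1+I)\cdot(m^a)^{\circ-1}.
\end{equation}
\end{defn}

\begin{rmk}
\label{rmk:cumulants}
This is the definition used in \cite{speicher}. In \cite{ER} one requires instead $IS_a=(k^a)^{\circ-1}$, where $k^a_0=0$ and $k^a_n(x_1,\dots,x_n)=\kappa_n(x_1a,\dots,x_na)$. The two definitions agree \cite[Lemma~2.4]{speicher}, for the following reason. The free cumulants $\kappa_n$ are determined by
\begin{equation}
\label{eq:cumulants}
	\E(a_1\cdots a_n)=\sum_{0<j_1<\dots<j_l=n}\kappa_l\big(\E(a_1\cdots a_{j_1-1})a_{j_1},\ \dots,\ \E(a_{j_{l-1}+1}\cdots a_{j_l-1})a_{j_l}\big).
\end{equation}
This is the defining sum over trees in \cite{ER}, grouped by the vertices $j_1,\dots,j_l$ on the right arm of the root. For $a_i=x_ia$ it reads $m^a=k^a\circ((1+m^a)I)$. Composing on the right with $(m^a)^{\circ-1}$ and using \eqref{eq:defS} gives $I=k^a\circ(IS_a)$.
\end{rmk}

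\section{The twisted factorisation}
\label{sec:twisted}

\subsection{Normalised series}

\begin{defn}
The \emph{resolvent} of $c\in\M$ is $\rho(c):=(1-I(c-1))^{-1}$. We call $c$ \emph{normalised} if $\E\rho(c)=1$.
\end{defn}

\begin{lem}
\label{lem:char}
Let $a\in\A$ with $\E(a)$ invertible, and let $s\in\Mult$. Then $sa$ is normalised if and only if $s=S_a$.
\end{lem}

\begin{proof}
Put $z=(1+I)^{-1}Is$. Then $1-I(sa-1)=(1+I)(1-za)$, so by (R1) and (R2)
$$
	\E\rho(sa)=(1+m^a\circ z)(1+I)^{-1}.
$$
This equals $1$ exactly when $z=(m^a)^{\circ-1}$, that is, when $Is=IS_a$. Now apply (R3).
\end{proof}

\begin{lem}
\label{lem:product}
Let $a,b\in\A$ be free. If $c\in\M_a$ and $d\in\M_b$ are normalised, then so is $cd$.
\end{lem}

\begin{proof}
Put $u=\rho(c)I(c-1)\in\M_a$ and $v=(d-1)\rho(d)\in\M_b$. Then $\rho(c)=1+u$ and $\rho(d)=1+Iv$, so $u$ and $v$ are centred, by (R1) and (R3). Since $cd-1=(c-1)+(d-1)+(c-1)(d-1)$, we have
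\begin{align*}
	1-I(cd-1) &= \big(1-I(c-1)\big)\big(1-I(d-1)\big)-I(c-1)(1+I)(d-1)\\
	&= \rho(c)^{-1}\big(1-u(1+I)v\big)\rho(d)^{-1}.
\end{align*}
As $u_0=0$, inverting gives
$$
	\rho(cd)=\sum_{n\ge0}(1+Iv)\big(u\,(1+I)v\big)^n(1+u).
$$
Multiply out the two outer brackets. One term equals $1$. In every other term, the centred series $u\in\M_a$ alternates with the centred series $Iv$ or $(1+I)v$ of $\M_b$. Hence $\E\rho(cd)=1$ by (R4).
\end{proof}

\begin{lem}
\label{lem:twist}
Let $s\in\Ginv$. If $c\in\M$ is normalised, then so is $\theta_s(c):=s\cdot c\circ(s^{-1}Is)\cdot s^{-1}$.
\end{lem}

\begin{proof}
By (R1) and (R2), $\theta_s$ is a unital algebra endomorphism of $\M$ which fixes $I$ and commutes with $\E$. Therefore $\E\rho(\theta_s(c))=\theta_s(\E\rho(c))=1$.
\end{proof}

\subsection{The S-transform of a product of free variables}

\begin{thm}[Dykema]
\label{thm:main}
Let $a,b$ be free elements of a $B$-valued probability space whose expectations are invertible in $B$. Then $\E(ab)$ is invertible, and
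$$
	S_{ab}=S_b\cdot S_a\circ(S_b^{-1}IS_b).
$$
\end{thm}

\begin{proof}
The product $(a-\E(a))(b-\E(b))$ is centred, so $\E(ab)=\E(a)\E(b)$ is invertible. Put $s=S_b$. By Lemmas~\ref{lem:char} and~\ref{lem:twist}, the series
$$
	\theta_s(S_aa)=s\cdot S_a\circ(s^{-1}Is)\cdot as^{-1}\in\M_a \qquad\text{and}\qquad sb\in\M_b
$$
are normalised. By Lemma~\ref{lem:product}, so is their product $s\cdot S_a\circ(s^{-1}Is)\cdot ab$. Lemma~\ref{lem:char}, applied to $ab$, gives the formula.
\end{proof}

\begin{rmk}
The proof shows where the twist comes from. In the product $(S_aa)(S_bb)$, the coefficient $S_b$ stands between $a$ and $b$. Conjugating the first factor by $S_b$ removes it but also moves $I$, and the substitution of $S_b^{-1}IS_b$ moves $I$ back. In \cite{aagaard} the second coefficient is placed to the right of $b$ instead, and commutativity of $B$ is used to bring it to the left.
\end{rmk}

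\appendix

\section{The boxed convolution and the cumulants of a product}
\label{app:boxed}

In \cite{ER}, Theorem~\ref{thm:main} is deduced from two results on a boxed convolution. We verify the first one directly, and obtain the second from Theorem~\ref{thm:main}.

Write a planar binary tree as the list $\tau=[\tau_1,\dots,\tau_l]$ of the left subtrees along the right arm of its root. The empty tree is $[\,]$, and $|\tau|=\sum_i(|\tau_i|+1)$ is the number of internal vertices. In this notation, the definitions of \cite[Section~3]{ER} read as follows.

\begin{defn}
Let $f,g\in I\cdot\Mult$. Put $(f\cup g)_{[\,]}=1$. For $\tau=[\tau_1,\dots,\tau_l]$ with $l\ge1$, and $j_i=\sum_{r\le i}(|\tau_r|+1)$, put
$$
	(f\cup g)_\tau(y_1,\dots,y_{j_l})=g_l\big((g\cup f)_{\tau_1}(y_1,\dots,y_{j_1-1})y_{j_1},\dots,(g\cup f)_{\tau_l}(y_{j_{l-1}+1},\dots,y_{j_l-1})y_{j_l}\big).
$$
For $l\ge0$, define recursively $\tau^+=[[\,],\tau_1^+,\dots,\tau_l^+]$ and $R(\tau)=[\tau_1^+,\dots,\tau_l^+]$. These trees have $2|\tau|+1$ and $2|\tau|$ vertices. The \emph{boxed convolution} $f\boxast g$ has constant term $0$ and, for $n\ge1$,
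$$
	(f\boxast g)_n(x_1,\dots,x_n)=\sum_{|\tau|=n}(f\cup g)_{R(\tau)}(x_1,1,\dots,x_n,1).
$$
\end{defn}

The next proof uses a fixed point description of $\boxast$, of the kind found in \cite{EG}. The series $p$ and $q$ are two of the auxiliary convolutions of \cite{ER}.

\begin{prop}
\label{prop:boxed}
If $f,g\in I\cdot\Ginv$, then $f\boxast g\in I\cdot\Ginv$ and $S_{f\boxast g}=S_g\cdot S_f\circ(S_g^{-1}IS_g)$.
\end{prop}

\begin{proof}
Write $f=IF$ and $g=IG$. Define $p,q\in\Mult$ by $p_0=0$ and, for $n\ge0$,
\begin{align*}
	p_{n+1}(x_1,\dots,x_{n+1})&=\sum_{|\tau|=n}(g\cup f)_{\tau^+}(x_1,1,\dots,x_n,1,x_{n+1}),\\
	q_n(x_1,\dots,x_n)&=\sum_{|\tau|=n}(f\cup g)_{\tau^+}(1,x_1,1,\dots,x_n,1).
\end{align*}
In the sums defining $p$, $q$ and $f\boxast g$, apply the recursion for $\cup$ once and sum over $\tau_1,\dots,\tau_l$ separately. Since every $\tau_i^+$ has an odd number of vertices, this gives
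$$
	p=I\cdot F\circ(qI),\qquad q=G\circ p,\qquad f\boxast g=g\circ p .
$$
In particular $f\boxast g=pq\in I\cdot\Ginv$. Put $s=S_g$, $U=s^{-1}Is$, $t=S_f\circ U$ and $w=Ist$. The series $y=p\circ w$ satisfies $y_0=0$ and
$$
	y=w\cdot F\circ\big((G\circ y)\cdot w\big).
$$
As $w_0=0$, this equation determines $y$ degree by degree. By \eqref{eq:Sf}, we have $G\circ(Is)=s^{-1}$ and $F\circ(Ut)=F\circ(IS_f)\circ U=t^{-1}$. For $y=Is$ the right-hand side is therefore $w\cdot F\circ(Ut)=wt^{-1}=Is$. Hence $p\circ w=Is$, and $(f\boxast g)\circ w=g\circ(Is)=I$. This says that $S_{f\boxast g}=st$.
\end{proof}

\begin{coroll}
For all free $a,b\in\A$, whether or not their expectations are invertible, $k^{ab}=k^a\boxast k^b$.
\end{coroll}

\begin{proof}
Suppose first that $\E(a)$ and $\E(b)$ are invertible. By Remark~\ref{rmk:cumulants} and \eqref{eq:Sf}, the series $k^a=(IS_a)^{\circ-1}$ lies in $I\cdot\Ginv$ and $S_{k^a}=S_a$, and likewise for $b$ and $ab$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:boxed}, the series $k^{ab}$ and $k^a\boxast k^b$ have the same compositional inverse, so they are equal.

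In general, fix $n\ge1$ and $x_1,\dots,x_n\in B$, and evaluate both sides at $(x_1,\dots,x_n)$. Replace $a$ and $b$ by $a_\varepsilon=1+\varepsilon(a-1)$ and $b_\varepsilon=1+\varepsilon(b-1)$, and expand by multilinearity of the cumulants. This gives two polynomials $P,Q\in B[\varepsilon]$ of degree at most $2n$, and we must show that $P(1)=Q(1)$.

Let $\Lambda=\K[\varepsilon]/(\varepsilon^{2n+1})$. Then $(\A\otimes\Lambda,\E\otimes\mathrm{id})$ is a $B\otimes\Lambda$-valued probability space, and by \eqref{eq:cumulants} its cumulants are the $\Lambda$-multilinear extensions of the $\kappa_l$. In this space $a_\varepsilon$ and $b_\varepsilon$ are free, as one sees by expanding centred elements in powers of $\varepsilon$. Their expectations differ from $1$ by nilpotent elements, so they are invertible. The first case gives $P\equiv Q$ modulo $\varepsilon^{2n+1}$, and hence $P=Q$.
\end{proof}

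\end{document}
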